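# Sampling the Same Colormap Twice

Claude

*Autonomous unpublished manuscript*

Category: Technique

| Requirement on a palette of $k$ steps, for data with $N$ possible values | Samples |
|---|---|
| Faithful contrast only (known) | $O(k\log k)$ |
| **Faithful, and two runs with a shared seed match ($k\le N\le 2^k$)** | **$k^{4/3}$, up to logarithmic factors** |
| Faithful and matching, with no shared seed | $\Theta(k^2)$ |
| Faithful and matching, with a shared seed but no bound on $N$ | $\Theta(k^2)$ |
| Faithful and identical, with a shared seed ($N\ge k^{3/2}$) | $\Omega(k^2)$ |

Fig. 1. The cost of a sampled colormap as $k$ grows, for a small fixed relative error and failure probability.

**Abstract**— A colormap built from a random sample changes when the sample does. We ask how many samples are needed to make that change invisible. Consider one palette curve that is $k$ just noticeable differences (JNDs) long. The contrast between any two values should equal the fraction of the data between them, up to relative error $\varepsilon$ and one JND. Two runs that share a seed but have independent samples should color every value within one JND of each other. Both conditions should hold with probability $1-\delta$. For data with $N\ge k$ possible values, large $k$, and small $\varepsilon$ and $\delta$, we show that the optimal sample size is $\min\{k^2,\,k^{4/3}/(\varepsilon\delta)^{2/3}\}$, up to a factor $2^{O(\log^*N)}\operatorname{polylog}(k/\delta)$. Order $k^2$ samples are necessary if there is no shared seed, if $N$ is unbounded, or if the outputs must be identical and $N\ge k^{3/2}$. We do not bound the running time of the optimal method. For fixed $\varepsilon,\delta$ and $w$-bit data, a simple variant uses $O(k^{3/2}w^{5/4}\log^{3/4}k)$ samples and time nearly linear in their total bit length.

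## 1 Introduction

> You could not step twice into the same river.
> — Heraclitus, as reported in Plato's *Cratylus*

Scientists compare images as often as they study them singly, and they read a change of color as a change in the data. The colormap generator of [16] places each value on a perceptually parametrized palette according to its rank in a random sample. Its guarantee concerns one run: each band of color covers about the right share of the data. Small errors in many bands accumulate, however. With $s$ samples and a palette of $k$ JNDs, the color of the median moves by about $k/\sqrt s$ JNDs between runs. So $O(k\log k)$ samples give a good colormap, while order $k^2$ are needed to give the same good colormap twice.

For a single stored file, one can simply reread the same cells. This does not help with ensemble members or snapshots of a statistically stationary flow, which have the same distribution of values in unrelated arrangements. If separate jobs render such data, they can share a seed in advance, but their samples are independent.

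We ask whether these jobs must pay $k^2$, and find that the right exponent is $4/3$. The reason is roughly as follows. With $s$ samples, two runs can agree exactly on a coarse cumulative distribution function (CDF) of accuracy about $s^{-1/2}$. Each run then uses its own sample to fill in the detail. It only needs the masses of intervals holding about $s^{-1/2}$ of the data, and the sampling error of such a mass is about $s^{-3/4}$. This is one JND when $s=k^{4/3}$.

We prove the following for large $k$, $\varepsilon\le1/20$ and $\delta\le1/100$.

- The sample size $\min\{k^2,k^{4/3}/(\varepsilon\delta)^{2/3}\}$ suffices for every distribution on $N$ values, up to a factor $2^{O(\log^*N)}\operatorname{polylog}(k/\delta)$. A fast variant attains exponent $3/2$, with a factor polynomial in $\log N$ (Theorem 5.2).
- When $N\ge k$, every sampler needs a constant multiple of this sample size (Theorem 6.1).
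- The cost returns to $\Omega(k^2)$ without the seed, without a bound on $N$, or, for $N\ge k^{3/2}$, without the one-JND tolerance between runs (Theorem 6.2).

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 gives the algorithm, Section 5 analyzes it, and Section 6 proves the lower bounds. Section 7 concludes.

## 2 Related Work

Sample sizes for intervals of nearly equal mass were studied for database histograms in [7] and for colormaps in [16]. By the theory of relative approximations [8], the empirical CDF meets our contrast requirement with $O((k/\varepsilon)\log(k/\delta))$ samples. These results concern a single run.

Impagliazzo, Lei, Pitassi and Sorrell [11] introduced *replicability*, which asks for identical outputs from independent samples and a shared seed. They also introduced the use of randomly shifted rounding for this purpose. Later work treats high-dimensional estimation [9] and composition [2]. Bun et al. [4] convert differentially private algorithms to replicable ones by correlated sampling. Our coarse CDFs are applications of these ideas and of the private CDF of [5], and we claim no novelty for them.

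The closest work is that of Hopkins, Impagliazzo and Ye [10], who study *approximate* replicability for classifiers. They also formulate it for a general output metric, and observe that it is automatic once both outputs are accurate to within half the tolerance. Here that observation gives $O(k^2)$ samples, the best earlier bound we know of. By Theorem 6.2(b), exact replicability cannot improve on it. Our colormaps are instead much closer to each other than to the true CDF.

The envelope in Section 4 is McShane's formula for Lipschitz extension [15]. The correlation test in Section 6.1 is in the spirit of fingerprinting arguments [6], and its exact case parallels the lower bounds of [9]. Section 6.2 adapts the principle that algorithms on huge domains can use only order [1], by means of the iterated-limit property of Hilbert space [13].

## 3 Background

Values lie in $X=\{0,\dots,N-1\}$ with $N\ge2$. For $w$-bit numbers listed in increasing order, $N=2^w$. The data define an arbitrary distribution $\mathscr D$ on $X$, so prominent values (values of large mass) are allowed. We write $P(I)$ for the mass of $I$ and $F$ for the CDF. A sample $S$ consists of $s$ independent draws, with empirical mass $\hat P$ and empirical CDF $\hat F$. Primes refer to a second run, and $\|\cdot\|$ is the maximum norm.

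We use a single palette curve, parametrized over $[0,1]$ by perceptual arc length, so that one JND is $1/k$ for an integer $k\ge2$. A *colormap* is a nondecreasing function $t:X\to[0,1]$. It is *faithful* to $\mathscr D$ if
$$\big|t(y)-t(x)-P((x,y])\big|\le\varepsilon P((x,y])+1/k\qquad\text{for all }x<y.$$
Two colormaps *match* if $\|t-t'\|\le1/k$.

A *sampler* computes a colormap from a sample, a random seed and private coins, all mutually independent. Two runs share only the seed. The sampler is *repeatable* if, for every $\mathscr D$, with probability at least $1-\delta$ both outputs are faithful and they match. Let $s^*$ be the least sample size of a repeatable sampler.

Throughout, $0<\varepsilon\le1/20$, $0<\delta\le1/100$, and
$$R=\min\Big\{k^2,\ \frac{k^{4/3}}{(\varepsilon\delta)^{2/3}}\Big\},\qquad \Lambda=\ln(k/\delta).$$
The letters $C$ and $c$ denote large and small positive absolute constants, which may change between occurrences. The iterated logarithm is written $\log^*$.

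## 4 Mapping Values to Color Through an Anchor

An *$\alpha$-anchor* is a procedure that computes a function $G:X\to\mathbb R$ from the sample and seed, with the following guarantee. For every $\mathscr D$, with probability at least $1-\delta/2$, two runs return the same $G$, and this $G$ is within $\alpha$ of each of $F$, $\hat F$ and $\hat F'$. We construct anchors in Section 5.2.

An anchor alone may be a poor colormap. It can be flat across a mass of order $\alpha\gg1/k$, and it need not be monotone. We repair it using a CDF $H$, by setting
$$E_H(x)=\min_{y\in X}\Big\{G(y)+H(x)-H(y)+\tfrac\varepsilon2|H(x)-H(y)|\Big\}.\tag{1}$$
This envelope takes its level from $G$ and its increments from $H$.

> `blend`$(S,G,\alpha)$
> Inputs: sample $S$, output $G$ of an $\alpha$-anchor on $S$
> Output: a colormap $t$
>
> 1. If $\alpha>\varepsilon/8$ or $\|G-\hat F\|>\alpha$, output $\hat F$.
> 2. Otherwise, output $t=(E_{\hat F}+\alpha)/(1+2\alpha)$.

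**Implementation details:** Put $\lambda_\pm=1\pm\varepsilon/2$. Then $E_{\hat F}(x)$ is the smaller of
$$\lambda_+\hat F(x)+\min_{y\le x}\,[G(y)-\lambda_+\hat F(y)]\quad\text{and}\quad\lambda_-\hat F(x)+\min_{y\ge x}\,[G(y)-\lambda_-\hat F(y)].$$
Two sweeps over the sorted breakpoints of $G$ and $\hat F$ therefore compute $t$ as a step function.

## 5 Anchors and the Right Sample Size

We first collect the published results that we use.

**Theorem 5.1.** *[Standard tools]*

- *(Bernstein [3]) If $\hat p$ is the fraction of successes in $s$ independent trials with success probability $p$, then $\Pr[|\hat p-p|>a]\le2\exp(-sa^2/(2p+a))$.*
- *(DKW [14]) $\Pr[\|\hat F-F\|>a]\le2\exp(-2sa^2)$.*
- *(Efron–Stein [3]) If $S^{(i)}$ is $S$ with its $i$th entry redrawn, then $\mathbf E(f(S)-f(S'))^2\le\sum_i\mathbf E(f(S)-f(S^{(i)}))^2$.*
- *(Pinsker [3], with $\mathrm{KL}\le\chi^2$) Samples of size $s$ from mass functions $p$ and $q$ have total variation distance $d_{TV}\le\sqrt{s\chi^2/2}$, where $\chi^2=\sum_x(q_x-p_x)^2/p_x$.*
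- *(Correlated sampling [12]) One seed can be used to draw from every distribution on a finite set, so that the draws from any $Q$ and $Q'$ differ with probability at most $2d_{TV}(Q,Q')$.*
- *(Private CDF [5]; their Theorem 3.4 with their reduction from threshold release) For $\eta,\beta\in(0,1/2)$, there is a randomized map from $S\in X^s$ to functions $G$, with output law $Q_S$, that has two properties. If $S_1,S_2$ differ in one entry, then $Q_{S_1}(A)\le e^\eta Q_{S_2}(A)+\beta$ for all events $A$. For every $S$, with probability at least $1-\beta$, we have $\|G-\hat F\|\le L/(\eta s)$, where $L=2^{C\log^*N}\ln^C(s/(\eta\beta))$.*

**Theorem 5.2.** *(a) For all $k,N\ge2$, we have $s^*\le R\cdot2^{C\log^*N}\Lambda^C$.*

*(b) For $N=2^w$, there is a repeatable sampler with*
$$s=O\big(k^{3/2}w^{5/4}\Lambda^{3/4}\varepsilon^{-3/4}\delta^{-1/2}\big)$$
*that uses $O(sw\log(sw))$ arithmetic operations.*

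*Proof.* If $s\ge2k^2\ln(4/\delta)$, then by DKW both empirical CDFs are within $1/(2k)$ of $F$ with probability at least $1-\delta$. The sampler that outputs $\hat F$ is then repeatable. This proves (a) when $R=k^2$.

For the rest, Lemma 5.3 below shows that it suffices to have an $\alpha$-anchor with
$$s\ge C\,(k^2\alpha/\varepsilon+k)\,\Lambda.\tag{2}$$

Lemma 5.5 supplies $\alpha=2^{C\log^*N}\ln^C(s/\delta)/(\delta\sqrt s)$. Condition (2) then holds when $s\ge Ck\Lambda$ and
$$s^{3/2}\ge2^{C\log^*N}\ln^C(s/\delta)\,\Lambda\,k^2/(\varepsilon\delta).$$
In the remaining case of (a), $k^2/(\varepsilon\delta)=R^{3/2}$ and $k\le R\le k^2$, so the stated sample size satisfies both conditions.

Lemma 5.6 supplies $\alpha=12w^{5/3}\delta^{-2/3}s^{-1/3}$, and solving (2) gives the sample size in (b). The running time follows from that lemma and the two sweeps of Section 4. □

### 5.1 Filling in the detail

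**Lemma 5.3.** *Given an $\alpha$-anchor satisfying (2),* `blend` *is repeatable.*

*Proof.* If $\alpha>\varepsilon/8$, then (2) gives $s\ge2k^2\ln(4/\delta)$, and outputting $\hat F$ is repeatable. Assume $\alpha\le\varepsilon/8$, and put $\mu=4\alpha/\varepsilon+1/k$. With probability at least $1-\delta$, the anchor succeeds and the conclusion of Claim 5.4 (given below) holds for both samples. We work on this event.

For a CDF $H$ with $\|G-H\|\le\alpha$, the envelope has three properties.

1. For $x<x'$, the increment $E_H(x')-E_H(x)$ lies in $(1\pm\varepsilon/2)(H(x')-H(x))$. This holds for each function of $x$ in the minimum (1), and hence for the minimum.
2. $\|E_H-H\|\le\alpha$. Indeed, the term $y=x$ is at most $H(x)+\alpha$, and every term is at least $H(x)-\alpha+\frac\varepsilon2|H(x)-H(y)|$.
3. Every minimizer $y$ has $|H(x)-H(y)|\le4\alpha/\varepsilon$, by the same two bounds.

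Properties 1 and 2 show that $t$ and $t'$ are colormaps.

Fix $x$, and let $y$ be a minimizer in (1) for one of $F$ and $\hat F$. By property 3, the interval $I=(\min(x,y),\max(x,y)]$ has $\min\{P(I),\hat P(I)\}\le\mu$. Hence $|\hat P(I)-P(I)|\le1/(4k)$. The map $d\mapsto d+\frac\varepsilon2|d|$ is 2-Lipschitz, so using the same $y$ for the other CDF changes the term by at most $1/(2k)$. Applying this in both directions gives $\|E_{\hat F}-E_F\|\le1/(2k)$. The same holds for $\hat F'$.

Both outputs are therefore within $1/(2k)$ of the single function $t^*=(E_F+\alpha)/(1+2\alpha)$, so they match. By property 1 and $2\alpha\le\varepsilon/4$, the increment of $t^*$ across any interval $I=(x,y]$ lies in $(1\pm\varepsilon)P(I)$. So both outputs are faithful. □

**Claim 5.4.** *Let $\mu\ge1/k$ and $s\ge C\mu k^2\Lambda$. With probability at least $1-\delta/4$, every interval $I$ with $\min\{P(I),\hat P(I)\}\le\mu$ has $|\hat P(I)-P(I)|\le1/(4k)$.*

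*Proof.* Generate the sample by applying the quantile function of $\mathscr D$ to uniform points of $[0,1]$. Intervals pull back to intervals with the same true and empirical masses, so it suffices to treat the uniform distribution.

Consider the $O(k^2)$ grid intervals that have length at most $3\mu$ and endpoints at multiples of $1/(16k)$. By Bernstein, each has error above $1/(8k)$ with probability at most $2\exp(-s/(448\mu k^2))$. With probability at least $1-\delta/4$, none does.

An interval of length at most $2\mu$ lies between two grid intervals (the inner one possibly empty) whose lengths differ from its own by at most $1/(8k)$. Its error is thus at most $1/(4k)$. A longer interval contains one of length $2\mu$, so both its true and empirical masses exceed $\mu$. □

### 5.2 Finding an anchor

The first anchor is a privacy-to-replicability conversion as in [4]. We include a short proof to fix the parameters.

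**Lemma 5.5.** *For every $s$, there is an $\alpha$-anchor with $\alpha=2^{C\log^*N}\ln^C(s/\delta)/(\delta\sqrt s)$.*

*Proof.* Use the private CDF with $\eta=\delta/(20\sqrt s)$ and $\beta=\eta^2$. Round its values to the nearest point of $\{0,1/s,\dots,1\}$. This preserves privacy, makes the output set finite, and at most doubles the error. The anchor draws $G$ from the resulting law $Q_S$ by correlated sampling.

For numbers $p\ge q\ge0$, inserting $\sqrt{\min\{p,e^\eta q\}}$ between $\sqrt p$ and $\sqrt q$ gives
$$(\sqrt p-\sqrt q)^2\le2(p-e^\eta q)_++2\eta^2q.$$
If $S_1,S_2$ differ in one entry, summing over outputs gives $\|\sqrt{Q_{S_1}}-\sqrt{Q_{S_2}}\|_2^2\le4\beta+2\eta^2=6\eta^2$. Efron–Stein, applied to each coordinate, now yields
$$\mathbf E\|\sqrt{Q_S}-\sqrt{Q_{S'}}\|_2^2\le6s\eta^2.$$
By Cauchy–Schwarz, $d_{TV}(Q,Q')\le\|\sqrt Q-\sqrt{Q'}\|_2$. The two runs therefore disagree with probability at most $2\eta\sqrt{6s}<\delta/4$.

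Put $a=2L/(\eta s)=40L/(\delta\sqrt s)$. Both outputs are within $a$ of their empirical CDFs, except with probability $2\beta\le\delta/8$. By DKW, $\|\hat F-F\|\le a$ except with probability $\delta/8$. Take $\alpha=2a$. □

The second anchor uses the shifted rounding of [11]. Its seed is a single number.

> `round-anchor`$(S,\gamma,r)$
> Inputs: sample $S$ of $w$-bit values, step $\gamma$, seed $r$ uniform in $[0,1)$
> Output: a function $G$
>
> 1. For each dyadic interval $I$, round $\hat P(I)$ down to the set $\{0\}\cup\{(r+i)\gamma:i=1,2,\dots\}$.
> 2. Let $G(x)$ be the sum of the rounded masses of the maximal dyadic subintervals of $\{0,\dots,x\}$.

**Lemma 5.6.** *With $\gamma=(8w/\delta)^{2/3}s^{-1/3}$,* `round-anchor` *is a $3w\gamma$-anchor. Its output has $O(sw)$ breakpoints and takes $O(sw\log(sw))$ operations to compute.*

*Proof.* Each prefix has at most $w$ maximal dyadic subintervals, and rounding loses less than $2\gamma$ on each. So $\|G-\hat F\|\le2w\gamma$ always. Since $s\gamma^2\ge8/\delta$, DKW gives $\|\hat F-F\|\le\gamma$ except with probability $\delta/4$.

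Fix both samples and one of the $w$ levels below the root. At most $2/\gamma$ intervals on this level have empirical mass at least $\gamma$ in either run. The others round to zero in both. An interval $I$ is rounded differently with probability at most $|\hat P(I)-\hat P'(I)|/\gamma$. By Cauchy–Schwarz, the level contains a disagreement with probability at most
$$\gamma^{-1}\sqrt{2/\gamma}\,\Big(\sum_I(\hat P(I)-\hat P'(I))^2\Big)^{1/2}.$$
The sum has expectation at most $2/s$. Adding the levels bounds the probability of disagreement by $2w/(\gamma^{3/2}\sqrt s)=\delta/4$.

Only $O(sw)$ dyadic intervals contain a sample point. Each contributes to $G(x)$ on an interval of values $x$, so it creates at most two breakpoints. Sorting these gives the time bound. □

## 6 Lower Bounds

In this section, $k$ exceeds a sufficiently large absolute constant.

**Theorem 6.1.** *If $N\ge k$, then $s^*\ge cR$.*

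**Theorem 6.2.** *A repeatable sampler needs $s\ge ck^2$ in each of the following cases.*

*(a) It uses no shared seed.*

*(b) Its two outputs are faithful and identical with probability at least $1-\delta$, and $N\ge k^{3/2}$.*

*(c) $N\ge N_0(k)$, for a finite $N_0(k)$ depending only on $k$.*

### 6.1 Finding hard data

Theorems 6.1 and 6.2(b) both follow from one lemma. It says that a sampler whose runs agree very closely must have had enough samples to estimate many local features of the data just as closely.

**Lemma 6.3.** *Let $1\le m\le k/1000$ be an integer and let $0<\tau\le1/50$. Put $B=4\varepsilon+5m/k$, and suppose that $N>m(1/\tau+4)$ and*
$$\tau\sqrt m>77\,\delta B.\tag{3}$$
*Suppose that, for every $\mathscr D$, with probability at least $1-\delta$ two runs are faithful and satisfy $\|t-t'\|\le\tau/(20m)$. Then $s\ge cm/\tau^2$.*

*Proof of Theorem 6.1.* Take $m=\lceil(20\varepsilon\delta k)^{2/3}\rceil$ and $\tau=20m/k$. Since $m=O(k^{2/3})$, the size conditions hold for large $k$. Also
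$$77\delta B=308\varepsilon\delta+385\delta m/k\le(15.4+3.85)\,m^{3/2}/k<\tau\sqrt m.$$
The lemma gives $s\ge ck^2/m\ge cR$. □

*Proof of Theorem 6.2(b).* Take $m=\lfloor k/1000\rfloor$ and $\tau=1/(5\sqrt m)$. Then $77\delta B<1/5$ and $m(1/\tau+4)<k^{3/2}$. The lemma gives $s\ge cm^2$. □

*Proof of Lemma 6.3.* Let $M=4\lceil1/(4\tau)\rceil$, and split the values $1,\dots,mM$ into $m$ consecutive blocks of length $M$. Let $\Theta=(\frac1M\mathbb Z/\mathbb Z)^m$. For $\theta\in\Theta$, the distribution $\mathscr D_\theta$ gives the $\ell$th value of block $j$ the mass
$$\frac1{mM}\Big(1+\frac12\cos2\pi\Big(\frac{\ell-1/2}M-\theta_j\Big)\Big).$$
We call $\theta_j$ the *phase* of block $j$. Claim 6.4 below reads a phase $\phi_j(t)\in\mathbb R/\mathbb Z$ from any colormap faithful to some $\mathscr D_\theta$. The reading is within $B$ of $\theta_j$, and is $10m$-Lipschitz on such colormaps.

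*The errors.* Using one seed, run the sampler once for every $\theta\in\Theta$, on independent samples from the distributions $\mathscr D_\theta$. Call the outputs $T_\theta$. If $T_\theta$ is faithful, let $u_j(\theta)\in[-B,B]$ represent $\phi_j(T_\theta)-\theta_j$. Otherwise set $u(\theta)=0$.

*A random direction.* Independently of all this, draw $\theta$ uniformly and draw a sample $S$ from $\mathscr D_\theta$. Then draw $\theta'$ afresh from the conditional law of $\theta$ given $S$. Let $g\in[-1/2,1/2]^m$ represent $\theta'-\theta$, choosing between $\pm1/2$ by fair coins.

Rotating the values within blocks translates the phases. So the law of $(\theta,\theta')$ is invariant under a common translation, and $\theta$ is uniform given $g$. Reversing block $j$ negates its phase. So the law of $g$ is invariant under negating any one coordinate.

*Following the direction.* Call two parameters *linked* if their outputs $T$ are faithful and within $\tau/(10m)$ of each other. Run the sampler on $S$ with the same seed, and compare the result with $T_\theta$ and with $T_{\theta'}$. Since $(\theta',S)$ has the same law as $(\theta,S)$, the hypothesis applies to both comparisons. Hence $\theta$ and $\theta'$ are linked with probability at least $1-2\delta$.

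Let $J=\lfloor1/(10\delta)\rfloor\ge1/(11\delta)$. Each pair $(\theta+ig,\theta+(i+1)g)$ has the same law as $(\theta,\theta')$ and is independent of the family $T$. With probability at least $4/5$, the pairs for $i=0,\dots,J-1$ are therefore all linked.

For a linked pair, the number $g_j+u_j(\theta+(i+1)g)-u_j(\theta+ig)$ is congruent modulo 1 to the difference of the two phase readings. It is thus within $\tau$ of an integer. Its absolute value is at most $1/2+2B<1-\tau$, so that integer is zero. Summing over $i$, with probability at least $4/5$,
$$|Jg_j+u_j(\theta+Jg)-u_j(\theta)|\le J\tau\quad\text{for all }j.\tag{4}$$

*The direction must often be short.* Suppose that $\Pr[|g_j|<2\tau]\le1/5$ for every $j$. Put $\xi_j=\operatorname{sign}(g_j)$ if $|g_j|\ge2\tau$, and $\xi_j=0$ otherwise. Define
$$Z=\langle\xi,u(\theta)\rangle-\langle\xi,u(\theta+Jg)\rangle.$$
By Markov's inequality, at least $m/2$ of the $\xi_j$ are nonzero with probability at least $3/5$. Under (4), each contributes at least $J\tau$ to $Z$. So $Z\ge J\tau m/2$ with probability at least $2/5$, and
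$$\mathbf EZ^2\ge J^2\tau^2m^2/10.$$

On the other hand, each of $\theta$ and $\theta+Jg$ is uniform given $g$. Each of $u(\theta)$ and $u(\theta+Jg)$, taken separately, is therefore independent of $\xi$. Sign symmetry gives $\mathbf E[\xi_j\xi_{j'}]=0$ for $j\ne j'$. So each inner product has second moment at most $mB^2$, and $\mathbf EZ^2\le4mB^2$. The two bounds give $\tau\sqrt m\le7B/J\le77\delta B$, contradicting (3). Thus some $j$ has
$$\Pr[|g_j|<2\tau]>1/5.\tag{5}$$

*A short direction needs many samples.* Let $h\in[4\tau,5\tau]$ be a multiple of $1/M$. For fixed $\theta$, the ten open arcs of radius $2\tau$ about $\theta_j+ih$, $0\le i\le9$, are disjoint. Under $\mathscr D_\theta$, the phase $\theta'_j$ therefore falls in them with average probability at most $1/10$.

Shifting $\theta_j$ by $a$ changes $M$ masses by at most $\pi a/(mM)$ each, and these masses are at least $1/(2mM)$. So $\chi^2\le2\pi^2a^2/m$, and the law of $S$ changes by at most $\pi a\sqrt{s/m}$ in total variation. The same bound holds for the law of $\theta'$, which is generated from $S$ alone. Use $a=ih\le45\tau$ for the $i$th arc, and average over $i$ and $\theta$. This gives
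$$\Pr[|g_j|<2\tau]\le1/10+45\pi\tau\sqrt{s/m}.$$
Together with (5), it follows that $s\ge cm/\tau^2$. □

**Claim 6.4.** *There are maps $\phi_j$ with the following property. If $t$ is faithful to $\mathscr D_\theta$ and $t'$ is faithful to $\mathscr D_{\theta'}$, then, with distances taken in $\mathbb R/\mathbb Z$,*
$$|\phi_j(t)-\theta_j|\le B\qquad\text{and}\qquad|\phi_j(t)-\phi_j(t')|\le10m\|t-t'\|.$$

*Proof.* Put $\kappa=1/(2M\sin(\pi/M))\ge1/(2\pi)$. Summing the cosines, the first half of block $j$ has mass $(\frac12+\kappa\sin2\pi\theta_j)/m$. Its middle half has mass $(\frac12-\kappa\cos2\pi\theta_j)/m$. Both masses are at most $3/(4m)$.

Let $b_1$ and $b_2$ be the increments of $t$ across these two intervals, and define
$$\zeta(t)=(\tfrac12-mb_2)+\mathrm i\,(mb_1-\tfrac12),\qquad\phi_j(t)=\frac{\arg\zeta(t)}{2\pi}.$$
Faithfulness gives
$$|\zeta(t)-\kappa e^{2\pi\mathrm i\theta_j}|\le\sqrt2\,(3\varepsilon/4+m/k)<1/(4\pi),$$
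so $|\zeta(t)|\ge1/(4\pi)$. Also $|\zeta(t)-\zeta(t')|\le2\sqrt2\,m\|t-t'\|$.

If two complex numbers have modulus at least $1/(4\pi)$ and phases at distance $d\le1/2$, they are at least $\sin(\pi d)/(2\pi)\ge d/\pi$ apart. Multiplying the two distance bounds by $\pi$ proves the claim. □

### 6.2 Removing the seed or the bound on precision

Part (a) of Theorem 6.2 is a standard path argument. For large $N$, its distributions have no prominent values, so it applies to the method of [16] with any block size.

*Proof of Theorem 6.2(a).* For $p\in[1/4,3/4]$, spread mass $p$ evenly over the upper $\lfloor N/2\rfloor$ values and mass $1-p$ evenly over the rest. Let $Z$ be the increment of the output across the upper part.

Without a seed, the two runs are independent. So some fixed faithful colormap is matched with probability at least $0.99$. Its increment $z_p$ satisfies $|z_p-p|\le\varepsilon+1/k$ and $\Pr[|Z-z_p|\le2/k]\ge0.99$.

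If $|p-p'|\le1/(2\sqrt s)$, then $\chi^2\le4/(3s)$, and the two sample laws have $d_{TV}<0.82$. The events for $z_p$ and $z_{p'}$ must then intersect, so $|z_p-z_{p'}|\le4/k$. Moving from $1/4$ to $3/4$ in $\lceil\sqrt s\rceil$ steps gives
$$4\lceil\sqrt s\rceil/k\ge1/2-2\varepsilon-2/k\ge1/3.\qquad\square$$

For part (c), we show that on a huge domain two runs cannot sense how their samples interleave.

*Proof of Theorem 6.2(c).* It suffices to treat $\varepsilon=1/20$ and $\delta=1/100$. A sampler can ignore extra samples and can be restricted to a smaller domain. So suppose, for a contradiction, that $s=4\lceil c_0k^2\rceil$ samples suffice for every $N$, where $c_0$ is a small constant. Terms $o(1)$ refer to $k\to\infty$. By shuffling its input privately, the sampler may be assumed to ignore the order of the sample.

For each $s$-element set $S=\{x_1<\dots<x_s\}$, run the sampler with a common seed and record
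$$a_S=(\lfloor kt(x_1)\rfloor,\dots,\lfloor kt(x_s)\rfloor)\in V=\{0,\dots,k\}^s.$$
Since $V$ is finite, all finite joint laws converge along some subsequence $N\to\infty$. Kolmogorov's extension theorem gives a limiting family $(a_S)$, indexed by the $s$-subsets of $\mathbb N$, on one probability space $\Omega$.

Two disjoint sets $\{x_i\}$ and $\{x'_j\}$ determine an *interleaving* $\sigma$, the relative order of their elements. Call $(v,v')\in V^2$ *consistent* with $\sigma$ if both conditions below hold.

1. The entries $v_i$ with $s/4\le i\le3s/4$ take at least $k/12$ distinct values.
2. If $x_i<x'_j$ then $v_i\le v'_j+1$, and if $x'_j<x_i$ then $v'_j\le v_i+1$.

*Consistency is likely.* Let $K=4ks^3$, and let $\mathscr D$ be uniform on any values $y_1<\dots<y_K$. With probability $1-o(1)$, all $2s$ draws are distinct, $\|\hat F-F\|\le1/20$, and $S$ meets each of the $4k$ consecutive groups of $s^3$ support points. The last event implies $P((x_i,x_{i+1}])\le1/k$ for all $i$.

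A faithful output then has $v_{i+1}-v_i\le3$ and $v_{3s/4}-v_{s/4}\ge0.38k-2\ge k/4$, which gives condition 1. Monotonicity and matching give condition 2. Let $(I,I')$ be a uniformly random pair of disjoint $s$-subsets of $\{1,\dots,K\}$, and write $y_I=\{y_i:i\in I\}$. We have shown that
$$\Pr\big[(a_{y_I},a_{y_{I'}})\text{ is consistent with }\sigma(I,I')\big]\ge0.9.\tag{6}$$
This passes to the limiting family, for every $y_1<\dots<y_K$.

*The outputs decouple from the interleaving.* Fix a nonprincipal ultrafilter on $\mathbb N$. Taking weak limits in the unit ball of $L^2(\Omega)$ along it, define
$$f_v=\lim_{x_1}\cdots\lim_{x_s}\mathbf 1[a_{\{x_1,\dots,x_s\}}=v].$$
For fixed disjoint $I,I'$, apply $\lim_{y_1}\cdots\lim_{y_K}$ to
$$\Pr[a_{y_I}=v,\ a_{y_{I'}}=v']=\big\langle\mathbf 1[a_{y_I}=v],\ \mathbf 1[a_{y_{I'}}=v']\big\rangle.$$
Each $y_i$ occurs in at most one factor, and the inner product is weakly continuous in each factor separately. The limit is therefore $\langle f_v,f_{v'}\rangle$, whatever $I$ and $I'$ are. These numbers form a probability distribution on $V^2$. Applying the same limit to (6), some fixed pair $(v,v')$ is consistent with a uniformly random interleaving with probability at least $0.9$.

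*No fixed pair can do this.* Put $n(z)=\#\{j:|v'_j-z|\le1\}$. Since $\sum_{z\in\mathbb Z}n(z)=3s$, condition 1 gives an index $i\in[s/4,3s/4]$ with $n(v_i)\le36s/k$. Let $Y$ count the $x'_j$ below $x_i$. Condition 2 forces
$$\#\{j:v'_j<v_i-1\}\le Y\le\#\{j:v'_j\le v_i+1\},$$
which leaves at most $36s/k+1$ possible values for $Y$.

Generate the interleaving from two independent uniform samples of $[0,1]$. Given $x_i$, the count $Y$ is binomial with parameters $s$ and $x_i$. With probability $1-o(1)$, we have $x_i\in[1/8,7/8]$, and then each value of $Y$ has probability at most $C/\sqrt s$. Consistency thus has probability at most $36C\sqrt s/k+o(1)$. This is below $0.9$ when $c_0$ is small, a contradiction. □

## 7 Conclusion

On a finite domain with at least $k$ values, making a faithful colormap look the same on independent samples costs $\min\{k^2,k^{4/3}/(\varepsilon\delta)^{2/3}\}$ samples, up to a factor $2^{O(\log^*N)}\operatorname{polylog}(k/\delta)$. The sample size does not depend on the number of cells in the dataset. Any improvement on order $k^2$ must, however, depend on the precision of the stored values.

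Our results are asymptotic. We have not optimized constants or run experiments, and we do not claim a saving at the palette lengths in common use. We also do not determine the exact logarithmic factors or give a polynomial-time implementation at exponent $4/3$. Since `blend` takes only two sweeps, the latter reduces to computing an anchor as accurate as that of Lemma 5.5 efficiently.
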